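# A Feasible Descent Algorithm with Geometric Decrease and Path Length of Optimal Order

Claude

*Autonomous unpublished manuscript*

A feasible descent algorithm is given for convex programs in $\mathbb R^d$ whose feasible set is closed and has an interior point. Strict convexity, differentiability and boundedness are not assumed. If a minimizer exists, the iterates converge to one. With a starting radius and an inscribed ball comparable to the scale $R$ of the problem, relative accuracy $\varepsilon$ is reached after $O(d\log(2/\varepsilon))$ first-order evaluations, made along a path of length $O(R\sqrt{\min\{d,\log(2/\varepsilon)\}})$. Among deterministic methods using local information, this length has optimal order for $d\ge2$ and $\varepsilon\le1/8$. The number of evaluations has optimal order for $\varepsilon\le 1/d$.

## 1. Introduction

Sreedharan [16] gave a method of feasible descent for minimizing $f+\max_j v_j$ subject to convex constraints. His Theorem 6.10 says that the iterates converge to the minimizer if the data are convex and differentiable, $f$ is strictly convex, the feasible set is bounded and Slater's condition holds. It gives no rate and no bound on the distance travelled. Strict convexity cannot simply be omitted for methods of that kind, since steepest descent with exact line search may have several cluster points [3, 8]. Bundle methods do converge without it [11].

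Two quantitative forms of convergence have been studied for other methods. The first concerns the number of evaluations. The methods of centers of gravity and of inscribed ellipsoids reach accuracy $\varepsilon$ in $O(d\log(1/\varepsilon))$ evaluations, which is optimal for small $\varepsilon$ [14, 17]. Their analyses do not bound the total distance travelled.

The second concerns length. Gradient and proximal gradient sequences for smooth convex problems have finite length [2, 9]. The bound in [9] is $2^{O(d\log d)}$ times the initial distance to the solution set. The accelerated gradient flow can have infinite length [15]. Much smaller constants occur in the chasing of nested convex bodies, where the bound $O(\sqrt{d\log d})$ of [5] was recently improved to the optimal $O(\sqrt d)$ in [6]. In that problem, however, the sets are given outright, and their number is not counted.

We show that the two quantities can be made optimal together. In the normalization of the abstract, a single algorithm, which is given neither $\varepsilon$ nor the optimal value, reaches every accuracy $\varepsilon$ with

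$$O\big(d\log(2/\varepsilon)\big)\ \text{evaluations}\qquad\text{and length}\qquad O\Big(R\sqrt{\min\{d,\log(2/\varepsilon)\}}\Big).$$

The length includes the rejected trial points. Theorem 6.6 is the full statement, and Theorem 7.1 is the matching lower bound for the length. For $\varepsilon=d^{-2}$, for instance, the length is of order $R\sqrt{\log d}$, whereas the chasing bound is $R\sqrt d$. We know of no earlier method that attains both orders.

The chasing theorem of [6] is quoted, and it comes into play only at accuracies exponentially small in $d$. Our contribution is a way of following a slowly moving point while losing only a constant factor in the number of evaluations. Cutting-plane centers are computed in a ball of variable radius about that point, and the trial point goes only $1/d$ of the way from the current iterate to the center. Section 5 shows that the steps can be carried out, and Section 6 proves convergence.

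## 2. Problem

Let $\Omega\subset\mathbb R^d$ be open and convex, and let $f,g_1,\dots,g_m,v_1,\dots,v_r:\Omega\to\mathbb R$ be convex. Put

$$F=f+\max_j v_j,\qquad X=\{x\in\Omega\mid g_i(x)\le0,\ i=1,\dots,m\}.$$

The problem is

$$\text{minimize } F(x),\qquad x\in X. \tag{P}$$

We assume only that **$X$ is closed in $\mathbb R^d$ and has an interior point**. Both properties hold in [16], where $X$ is treated as compact and Slater's condition is imposed. Write $F^*=\inf_XF$, and let $S$ be the possibly empty set of minimizers.

An *evaluation* at $y$ tells whether $y\in X$ and returns an affine function $l$.

* If $y\in X$, it returns an *objective cut* $l(w)=F(y)+\xi\cdot(w-y)$, where $\xi\in\partial F(y)$. For differentiable data one may take $\xi=\nabla f(y)+\nabla v_j(y)$, with $j$ a maximizing index.
* If $y\notin X$, it returns a *feasibility cut*, satisfying $l\le0$ on $X$ and $l(y)>0$. For $y\in\Omega$, a linearization of any violated constraint will do.

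Thus for $\Omega=\mathbb R^d$ an evaluation is one computation of values and subgradients at $y$. If $y\notin\Omega$, bisect the segment from a feasible point to $y$. Since $X$ is closed and $\Omega$ is open, this finds a point of $\Omega\setminus X$ in finitely many trials. A feasibility cut at that point is also one at $y$. We regard this bisection as part of the single evaluation at $y$, and its points enter neither the count nor the length.

## 3. Notation

The closed Euclidean ball with center $u$ and radius $\rho$ is $B(u,\rho)$. The letter $C$ denotes absolute constants.

A compact convex set $Q$ with interior contains a unique ellipsoid of largest volume. Let $\operatorname{cen}Q$ be its center, and let $\sigma(Q)$ be the radius of a ball of the same volume. Put $\sigma(Q)=0$ if $Q$ has no interior. Then $\sigma$ is monotone, translation invariant and positively homogeneous. We quote two results.

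**3.1. Theorem** ([10, 17]). *If $Q'\subset Q$ is compact and convex and does not contain $\operatorname{cen}Q$, then $\sigma(Q')\le(0.85)^{1/d}\sigma(Q)$.*

**3.2. Theorem** ([6]). *There are a number $\chi\le C\sqrt d$ and a rule with the following property. Given convex bodies $Q_1\supset Q_2\supset\cdots$ in a ball of radius $R$, the rule selects points $p_i\in Q_i$, each depending only on the ball and on $Q_1,\dots,Q_i$, such that $\sum_i|p_{i+1}-p_i|\le\chi R$.*

This is the bounded form of the statement that nested convex bodies can be chased with competitive ratio $O(\sqrt d)$; see [5, Lemma 1.1]. We call the rule the *chasing rule*.

At each moment the algorithm holds an iterate $x\in X$ and finitely many cuts. The *model* $M(w)$ is the maximum of the objective cuts at $w$ if no feasibility cut is positive at $w$, and is $+\infty$ otherwise. It is a polyhedral convex function, and $M\le F$ on $X$. Put

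$$K=\{w\mid M(w)\le F(x)\},$$

and, for a ball $B$,

$$H(B)=\max\{0,\ F(x)-\min_BM\},\qquad V(B)=\sigma(K\cap B),\qquad \Pi(B)=H(B)V(B).$$

These symbols always refer to the current iterate and model. As the algorithm runs, $M$ never decreases and $F(x)$ never increases. Hence $K$ shrinks, and $H(B),V(B),\Pi(B)$ never increase. At a fixed moment these three numbers are monotone in $B$.

## 4. Algorithm

The computation is divided into *cycles*, each cycle into *passes*, and each pass into *trials*. A trial makes one evaluation.

**4.1. Algorithm.**

*Step 1.* Choose $x_0\in X$ and $\rho_0>0$. Set $x=u_0=x_0$ and $n=0$. Evaluate at $x_0$ to form $M$. If $M\ge F(x)$ everywhere, STOP.

*Step 2 (start of cycle $n$).* Set $B=B(u_n,\rho_n)$ and $\Pi_n=\Pi(B)$.

*Step 3 (start of a pass).* Set $\bar H=H(B)$, $\bar V=V(B)$ and $\ell=F(x)-\bar H/2$.

*Step 4 (trial).* Compute

$$L=\{w\in B\mid M(w)\le\ell\},\qquad z=\operatorname{cen}L,\qquad y=x+\frac{z-x}{d}.$$

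Evaluate at $y$ and add the cut to the model.

*Step 5.* If $y\in X$ and $F(y)\le F(x)-(F(x)-\ell)/d$, replace $x$ by $y$ and call the trial *serious*. Otherwise keep $x$ and call the trial *null*.

*Step 6.* If $H(B)>\frac34\bar H$ and $V(B)>\frac34\bar V$, GO TO Step 4.

*Step 7.* If $\Pi(B)>\Pi_n/32$, GO TO Step 3.

*Step 8.* If $M\ge F(x)$ everywhere, STOP.

*Step 9.* If $n<d$, let $u_{n+1}$ be the projection of $u_n$ on $K$. If $n\ge d$, let $R_n$ be the least of the numbers $\rho_0,2\rho_0,4\rho_0,\dots$ that exceeds $\operatorname{dist}(x_0,K)$. Present $K\cap B(x_0,R_n)$ to the chasing rule for the ball $B(x_0,R_n)$, and let $u_{n+1}$ be its answer. The rule is started afresh whenever $R_n$ takes a new value.

*Step 10.* Set

$$\rho_{n+1}=\begin{cases}\rho_n/2,&\text{if }|u_{n+1}-u_n|\le\rho_n/2,\\ 4|u_{n+1}-u_n|,&\text{otherwise.}\end{cases}$$

Increase $n$ by 1 and GO TO Step 2.

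**4.2.** Number the trials $k=1,2,\dots$ through the whole run. Let $z_k,y_k$ be the points of trial $k$, and let $x_k$ be the iterate after it. With $x_{-1}=y_0=z_0=x_0$ we have

$$y_k=(1-1/d)x_{k-1}+z_k/d,\qquad x_k\in\{x_{k-1},y_k\}. \tag{4.2.1}$$

**4.3.** Step 8 is a linear program, and the projection in Step 9 is a quadratic program. Finding $H(B)$ is a second-order cone program. The inscribed ellipsoids are found by convex determinant maximization. Nothing else is needed until cycle $d$ has been completed. All subproblems are assumed to be solved exactly. We count evaluations and length, and make no claim about the arithmetic cost of the chasing rule.

**4.4.** Several ingredients are borrowed. Serious and null steps go back to the first bundle methods [18], and level sets of a model to [13]. Evaluation at a convex combination of the best point and an auxiliary point occurs in Lan's accelerated level methods [12], whose gap reduction procedure is the closest precedent for a pass, and in the in-out method [1]. The doubling of $R_n$ is the usual reduction to bounded chasing problems [5]. What we add is the balance between the step $1/d$ and the number of central cuts, together with the radius rule of Step 10 and its analysis through $\Pi$.

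## 5. Feasibility of the Algorithm

We check that the stopping tests are correct, that every center exists, and that a cycle consists of $O(d)$ trials.

**5.1. Lemma.** *If the algorithm stops, then $x\in S$. Step 9 is well defined. At the start of cycle $n$ we have $u_n\in K$ and $\Pi_n>0$.*

*Proof.* The first assertion follows from $M\le F$ on $X$.

Suppose the stopping test fails, so that the convex set $\{M<F(x)\}$ is nonempty. The domain of $M$ contains $X$ and hence has interior, and $M$ is continuous on its domain. Therefore $\{M<F(x)\}$ has an interior point $w$. In particular $K$ has interior. Since $K$ meets the interior of $B(x_0,R_n)$, the set presented to the chasing rule is a convex body. These bodies are nested while $R_n$ is unchanged.

Steps 1 and 9 give $u_n\in K$. Every point of the segment $(u_n,w]$ is interior to $\{M<F(x)\}$. Thus $H$ and $V$ are both positive on $B(u_n,\rho_n)$. ∎

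By this lemma and Step 7, every pass starts with $\bar H>0$ and $\bar V>0$.

**5.2. Lemma.** *Whenever Step 4 is entered,*

$$F(x)-\ell>\bar H/4,\qquad \sigma(L)>\bar V/4. \tag{5.2.1}$$

*In particular, $\operatorname{cen}L$ exists and a serious trial strictly decreases $F$.*

*Proof.* At such a moment $H(B)>\frac34\bar H$ and $V(B)>\frac34\bar V$. Let $p$ minimize $M$ on $B$. Comparison with the start of the pass gives

$$F(x)\le\ell+\bar H/2,\qquad M(p)\ge\ell-\bar H/2.$$

Since $F(x)-M(p)>\frac34\bar H$, it follows that

$$F(x)>\ell+\bar H/4,\qquad M(p)<\ell-\bar H/4.$$

For $w\in K\cap B$, convexity now gives

$$M\big(\tfrac23p+\tfrac13w\big)\le\tfrac23(\ell-\bar H/4)+\tfrac13(\ell+\bar H/2)=\ell.$$

So $L$ contains a translate of $\frac13(K\cap B)$, and $\sigma(L)\ge V(B)/3>\bar V/4$. ∎

The next lemma shows that a null trial cuts off the center $z$, although the evaluation was made at $y$.

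**5.3. Lemma.** *After a null trial, $M(z)>\ell$.*

*Proof.* The new cut $l$ is affine, so

$$l(y)=(1-1/d)\,l(x)+l(z)/d.$$

If $y\notin X$, then $l(x)\le0<l(y)$. Hence $l(z)>0$ and $M(z)=+\infty$.

If $y\in X$, then $l(x)\le F(x)$, while the failure of the test in Step 5 means that

$$l(y)=F(y)>(1-1/d)F(x)+\ell/d.$$

Hence $M(z)\ge l(z)>\ell$. ∎

**5.4. Lemma.** *A cycle has at most $143d$ trials.*

*Proof.* At the start of a pass, $L\subset K\cap B$, so $\sigma(L)\le\bar V$. Also $F(x)-\ell=\bar H/2$. Neither quantity increases during the pass. By Lemma 5.3 and Theorem 3.1, a null trial multiplies $\sigma(L)$ by at most $(0.85)^{1/d}$. A serious trial multiplies $F(x)-\ell$ by at most $1-1/d\le e^{-1/d}$.

Suppose Step 4 is entered after $p$ null and $q$ serious trials of the pass. Then (5.2.1) gives

$$(0.85)^{p/d}>\tfrac14,\qquad e^{-q/d}>\tfrac12.$$

Thus $p<8.6d$ and $q<0.7d$, and the pass has at most $9.3d+1\le11d$ trials.

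A completed pass multiplies $\Pi(B)$ by at most $3/4$. Since $(3/4)^{13}<1/32$, a cycle has at most 13 passes. ∎

## 6. Convergence of the Algorithm

Each cycle reduces $\Pi$ on its own ball, but the ball then moves. We first show that its motion cannot undo the progress made. Statements about cycle $n$ are understood to apply when that cycle is started.

**6.1. Lemma.** *If $u\in K$ and $\lambda\ge1$, then $\Pi(B(u,\lambda\rho))\le\lambda^2\,\Pi(B(u,\rho))$.*

*Proof.* The map $Tw=u+(w-u)/\lambda$ sends $K\cap B(u,\lambda\rho)$ into $K\cap B(u,\rho)$. Hence enlarging the ball multiplies $V$ by at most $\lambda$. Since $M(u)\le F(x)$, convexity gives

$$F(x)-M(Tw)\ge\big(F(x)-M(w)\big)/\lambda.$$

Thus $H$ too is multiplied by at most $\lambda$. ∎

**6.2. Lemma.** *The numbers $\pi_n=\Pi_n/\rho_n^2$ satisfy*

$$\pi_n\le2^{-n}(\rho_n/\rho_0)^2\,\pi_0.$$

*Proof.* Consider the passage from cycle $i$ to cycle $i+1$.

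*Case 1: $|u_{i+1}-u_i|\le\rho_i/2$.* The new ball lies in the old one and has half its radius. Step 7 gives $\Pi_{i+1}\le\Pi_i/32$, so $\pi_{i+1}\le\pi_i/8$.

*Case 2: $|u_{i+1}-u_i|>\rho_i/2$.* Now $\rho_{i+1}>2\rho_i$, and the new ball lies in $B(u_i,\frac54\rho_{i+1})$. Apply Lemma 6.1 to the latter ball at the start of cycle $i$, when $u_i\in K$. Since $\Pi$ does not increase with time,

$$\Pi_{i+1}\le\Big(\frac{5\rho_{i+1}}{4\rho_i}\Big)^2\Pi_i.$$

Therefore $\pi_{i+1}\le2\pi_i$.

Let the two cases occur $n_1$ and $n_2$ times for $i<n$. Then $\rho_n\ge2^{n_2-n_1}\rho_0$, and

$$\pi_n\le2^{n_2-3n_1}\pi_0=2^{-n}\,4^{n_2-n_1}\pi_0\le2^{-n}(\rho_n/\rho_0)^2\pi_0.\qquad∎$$

In Lemmas 6.3–6.5 we fix a point $w^*\in X$ such that $F(w^*)\le F(x_k)$ for all $k$. Any minimizer has this property. Then $w^*\in K$ at all times. Put

$$D=\max\{\rho_0,|w^*-x_0|\},\qquad A_n=\sum_{i<n}|u_{i+1}-u_i|.$$

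**6.3. Lemma.** *We have $|u_n-x_0|\le2D$ and $\rho_n\le16D$. Moreover,*

$$A_n\le D\sqrt n\quad(n\le d),\qquad A_n\le(\sqrt d+4\chi+12)D\quad(n>d), \tag{6.3.1}$$

$$\sum_{i\le n}\rho_i\le2\rho_0+8A_n. \tag{6.3.2}$$

*Proof.* For $i<d$, the point $u_{i+1}$ is the projection of $u_i$ on a closed convex set containing $w^*$. Hence

$$|u_{i+1}-u_i|^2\le|u_i-w^*|^2-|u_{i+1}-w^*|^2.$$

For $n\le d$ this gives $|u_n-w^*|\le D$. Summation and Schwarz's inequality give $A_n\le D\sqrt n$.

For $i\ge d$, the radii $R_i$ are nondecreasing and at most $2D$. Their distinct values therefore have sum at most $4D$. The moves within runs of the chasing rule total at most $4\chi D$. The move from $u_d$ into the first run is at most $4D$. A move into a later run is at most twice the radius of that run, so these moves total at most $8D$. This proves (6.3.1).

In both ranges $|u_n-x_0|\le2D$. Thus $|u_{i+1}-u_i|\le4D$, and Step 10 gives $\rho_n\le16D$. Finally, summing the inequalities $\rho_{i+1}\le\rho_i/2+4|u_{i+1}-u_i|$ gives (6.3.2). ∎

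**6.4. Lemma.** *With the sums taken over all trials of cycles $0,\dots,n$,*

$$\sum_k|x_k-x_{k-1}|+\sum_k|y_k-y_{k-1}|\le CD\sqrt{\min\{n+1,d\}}.$$

*Proof.* Let $i(k)$ be the cycle containing trial $k$. By Lemma 5.4 and (6.3.2),

$$E:=\frac1d\sum_k\rho_{i(k)}\le143\,(2\rho_0+8A_n).$$

For a serious trial in cycle $i$ we have $x_k=y_k$ and $|z_k-u_i|\le\rho_i$. Hence (4.2.1) gives

$$|x_k-x_{k-1}|\le\frac{|x_{k-1}-u_i|+\rho_i}{d},\qquad |x_k-u_i|\le\Big(1-\frac1d\Big)|x_{k-1}-u_i|+\frac{\rho_i}{d}.$$

Adding these inequalities, we obtain

$$|x_k-x_{k-1}|\le|x_{k-1}-u_i|-|x_k-u_i|+2\rho_i/d.$$

This also holds for a null trial. The distances to $u_i$ telescope within a cycle. Replacing $u_i$ by $u_{i+1}$ costs at most $|u_{i+1}-u_i|$, and $x_0=u_0$. Therefore

$$\sum_k|x_k-x_{k-1}|\le A_n+2E.$$

Since $|z_k-u_{i(k)}|\le\rho_{i(k)}$ and $z_0=u_0$, we also have $\sum_k|z_k-z_{k-1}|\le A_n+2dE$. By (4.2.1),

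$$\sum_k|y_k-y_{k-1}|\le\sum_k|x_k-x_{k-1}|+\frac1d\sum_k|z_k-z_{k-1}|\le2A_n+4E.$$

Now use (6.3.1), $\rho_0\le D$ and $\chi\le C\sqrt d$. ∎

Choose $R\ge D$ so that $X\cap B(x_0,R)$ contains a ball $B(a,\beta)$ with $\beta>0$. Let $G>0$ bound the norms of the subgradients of $F$ on $X\cap B(x_0,R)$. Such a bound exists because this set is a compact subset of $\Omega$. Put

$$\kappa=\frac{R^2}{\beta\rho_0}\ge1. \tag{6.4.1}$$

The algorithm does not use $R$, $a$, $\beta$ or $G$.

**6.5. Lemma.** *At the start of cycle $n$,*

$$F(x)-F(w^*)\le2^{9-n/2}\,\kappa GR.$$

*Proof.* Put $\delta=F(x)-F(w^*)$. Then $0\le\delta\le F(x_0)-F(w^*)\le GR$. Let $\lambda=\delta/(2GR)$. For $b\in B(a,\beta)$, the point $w^*+\lambda(b-w^*)$ lies in $X\cap B(x_0,R)$, and

$$F\big(w^*+\lambda(b-w^*)\big)\le F(w^*)+2\lambda GR=F(x).$$

Thus $K\cap B(x_0,R)$ contains a ball of radius $\lambda\beta$.

By Lemma 6.3, the ball $B'=B(u_n,16R)$ contains $B(x_0,R)$ and has radius at least $\rho_n$. Hence $V(B')\ge\lambda\beta$. Also $H(B')\ge\delta$, because $M(w^*)\le F(w^*)$. Lemmas 6.1 and 6.2 give

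$$\frac{\beta\delta^2}{2GR}\le\Pi(B')\le(16R)^2\pi_n\le(16R)^2\,2^{-n}\Big(\frac{16R}{\rho_0}\Big)^2\pi_0.$$

At the start of cycle 0 the model is a single objective cut at $x_0$. There $H(B)\le G\rho_0$ and $V(B)\le\rho_0$, so $\pi_0\le G$. Since $\beta\le R$,

$$\delta^2\le2^{17-n}\,G^2R^2\,\frac{R^3}{\beta\rho_0^2}\le2^{17-n}(\kappa GR)^2.\qquad∎$$

These estimates combine to give the main result.

**6.6. Theorem.** *Let the data of* (P) *be convex, and let $X$ be closed with nonempty interior. Run Algorithm 4.1 from any $x_0\in X$ with any $\rho_0>0$.*

(i) *Every $x_k$ is feasible, and $F(x_k)<F(x_{k-1})$ whenever $x_k\ne x_{k-1}$. Either the algorithm stops at a minimizer, or it runs indefinitely and $F(x_k)\to F^*$.*

*Suppose further that $S\neq\emptyset$. Put $D=\max\{\rho_0,\operatorname{dist}(x_0,S)\}$, and choose $R,G,\kappa$ as for* (6.4.1).

(ii) *The iterates terminate at or converge to a point of $S$, and*

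$$\sum_{k\ge1}|x_k-x_{k-1}|+\sum_{k\ge1}|y_k-y_{k-1}|\le C\sqrt d\,D,$$

$$F(x_k)-F^*\le2^{10}\kappa GR\cdot2^{-k/(286d)}\qquad\text{for every }k.$$

(iii) *For every $\varepsilon\in(0,1]$ there is an index $N$ with $F(x_N)-F^*\le\varepsilon GR$ such that*

$$N\le Cd\log\frac{2\kappa}{\varepsilon},\qquad \sum_{k=1}^N|y_k-y_{k-1}|\le CD\sqrt{\min\Big\{d,\ \log\frac{2\kappa}{\varepsilon}\Big\}}.$$

*The same bound holds for the length of $x_0,\dots,x_N$.*

*Proof.* (i) Feasibility follows from Step 5, strict descent from Lemma 5.2, and optimality on stopping from Lemma 5.1. An infinite run has infinitely many cycles, by Lemma 5.4. Suppose that $\lim F(x_k)>F^*$, and choose $w^*\in X$ with $F(w^*)<\lim F(x_k)$. Lemma 6.5 applies to this point and gives $F(x_k)\to F(w^*)$, a contradiction.

(ii) Let $w^*$ be the point of $S$ nearest to $x_0$. Lemma 6.4 gives the bound on the lengths. An infinite sequence $(x_k)$ is therefore a Cauchy sequence. Its limit lies in the closed set $X$, and belongs to $S$ by (i) and the continuity of $F$.

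If trial $k+1$ takes place, Lemma 5.4 shows that it belongs to a cycle of index $n\ge k/(143d)-1$. Lemma 6.5 and the monotonicity of $F(x_k)$ then give the stated rate. If it does not take place, $x_k\in S$.

(iii) Put $n=\lceil18+2\log_2(\kappa/\varepsilon)\rceil$, and let $N$ be the number of trials made in cycles of index less than $n$. Then $N\le143dn$. Either the algorithm stops at $x_N\in S$, or $x_N$ is the iterate at the start of cycle $n$. In the second case Lemma 6.5 gives $F(x_N)-F^*\le\varepsilon GR$. Lemma 6.4 bounds both lengths by $CD\sqrt{\min\{n,d\}}$. ∎

**6.7.** The size of $\chi$ enters only through (6.3.1). With any other chasing rule, the convergence and the number of evaluations are as stated, and the total length is at most $C(\sqrt d+\chi)D$. For example, the Steiner point has $\chi\le d$ [5, Theorem 2.1]. If $18+2\log_2(\kappa/\varepsilon)\le d$, the point $x_N$ in (iii) is reached before any chasing rule is called.

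## 7. Lower Bounds

Take $\Omega=\mathbb R^d$, $X=B(0,R)$ and $x_0=0$, and let $F$ have Lipschitz constant 1. With $\rho_0=R$ we may take $D=\beta=R$ and $G=\kappa=1$. Theorem 6.6 then gives accuracy $\varepsilon R$ with $O(d\log(2/\varepsilon))$ evaluations and length $O(R\sqrt{\min\{d,\log(2/\varepsilon)\}})$.

For $\varepsilon\le1/d$, it is known that order $d\log(1/\varepsilon)$ evaluations are necessary on this class [4, 14]. We show that the length cannot be improved either, even for smooth objectives and with no limit on the number of evaluations. The proof combines the resisting oracle of [14] with orthogonal displacements, as in [7], and geometrically decreasing weights, as in the quadratic examples of [9].

Call a deterministic method *local* if it starts at $y_0=0$ and chooses each $y_k$ from the germs of the objective at $y_0,\dots,y_{k-1}$. Its output is counted among these points.

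**7.1. Theorem.** *Let $d\ge2$, $R>0$ and $0<\varepsilon\le1/8$, and put*

$$n=\min\{\lfloor d/2\rfloor,\ \lfloor\log_8(1/\varepsilon)\rfloor\}.$$

*For every local method there is a convex function $f\in C^\infty(\mathbb R^d)$, with $|\nabla f|\le1$ and $\min_{B(0,R)}f=0$, such that*

$$f(y_N)\le\varepsilon R\quad\Longrightarrow\quad\sum_{k=1}^N|y_k-y_{k-1}|\ge\frac{R\sqrt n}{8}.$$

*Proof.* Put $s=R/(2\sqrt n)$. For orthonormal vectors $e_1,\dots,e_n$, to be chosen during the run, let

$$\varphi_j(w)=\max\Big\{0,\ \max_{1\le i\le j}2^{-i}(s-e_i\cdot w)\Big\}.$$

Let $f_j$ be the convolution of $\varphi_j$ with a fixed smooth probability density supported in $B(0,s/20)$. Then $f=f_n$ is smooth, convex and nonnegative, and $|\nabla f|\le1$. It vanishes at $2s(e_1+\dots+e_n)$, a point of norm $R$.

Divide the run into stages. Stage 1 begins at $p_1=y_0$. Stage $j+1$ begins at the first subsequent point $p_{j+1}$ whose distance from $p_j$ exceeds $s/4$. When stage $j\le n$ begins, choose a unit vector $e_j$ orthogonal to $p_1,\dots,p_j$ and to $e_1,\dots,e_{j-1}$. This is possible because $2j-1<d$. During that stage answer with the germs of $f_j$, and after stage $n$ answer with those of $f_n$. If the run never reaches stage $n$, complete the orthonormal system by vectors orthogonal to all the $p_j$ that occurred.

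We check that these answers agree with $f$. Let $j\le n$ and $|w-p_j|\le s/3$. For every $i\ge j$ we have $e_i\cdot p_j=0$, so

$$\tfrac23s\le s-e_i\cdot w\le\tfrac43s.$$

Thus no term of index $i>j$ in $\varphi_n(w)$ exceeds the term of index $j$. Consequently

$$\varphi_n=\varphi_j\ge\tfrac23\,2^{-j}s\qquad\text{on }B(p_j,s/3).$$

Since $s/4+s/20<s/3$, the functions $f$ and $f_j$ agree near every point $y$ of stage $j$. The run constructed is therefore the run of the method on $f$.

At every such point, using $\sqrt n\le2^{n-1}$,

$$f(y)\ge\frac{2^{-n}R}{3\sqrt n}\ge\tfrac23\,4^{-n}R>8^{-n}R\ge\varepsilon R.$$

So $f(y_N)\le\varepsilon R$ is possible only if stage $n+1$ has begun. The path has then visited $p_1,\dots,p_{n+1}$ in order, and its length is at least $ns/4=R\sqrt n/8$. ∎

Taking $\varepsilon=8^{-\lfloor d/2\rfloor}$ shows that the order $\sqrt d$ in Theorem 6.6(ii) is also necessary for the evaluation points of any local method whose values approach the minimum.

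## 8. Mixed Constraints

Section 7 of [16] allows some constraints to be affine, and requires a feasible point $a$ at which only the non-affine constraints hold strictly. The closed set $X$ may then have no interior.

Let $P$ be the polyhedron defined by the affine constraints. Then $X\subset P$, and the two sets agree in a neighborhood of $a$. Hence $X$ has interior relative to the affine hull of $P$, which can be found by linear programming. If this hull is a point, that point solves (P). Otherwise run Algorithm 4.1 inside it. Theorem 6.6 holds with $d$ replaced by $\dim P$, and with all balls and subgradients taken relative to the hull.
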